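\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{A small-gain condition for global incremental exponential stability\\ that is optimal up to a factor of three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of globally incrementally exponentially stable subsystems with Lipschitz Jacobians and bounded Lipschitz additive couplings. We give an explicit small-gain condition under which the network is globally incrementally exponentially stable. It needs no Lyapunov function, and it has a version on any forward invariant set. The condition is optimal up to a factor of three: whenever it fails, some network with the same constants has an unstable equilibrium once the gains are tripled. For unbounded globally Lipschitz couplings, and subsystems with bounded solutions, small gains give exponential convergence with an overshoot at most $e^{C\sqrt r}$ for initial states of size $r\ge1$. An example shows that this growth is attained.
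\end{abstract}

\section{Introduction}

A system is incrementally exponentially stable (IES) if the distance between any two of its solutions is at most $Ke^{-\lambda(t-t_0)}$ times their initial distance \cite{angeli,forni,lohmiller}. Two families of results transfer this property from subsystems to an interconnection. In the first, each subsystem contracts in a constant norm. Additive inputs then do not affect its contraction, and only the slopes of the couplings matter \cite{davydov,russo}. In the second, each subsystem is assumed to satisfy an incremental estimate with respect to its inputs, and a small-gain argument closes the loop \cite{angeli,ingalls}; see \cite{gatke} for a recent network version.

Neither family applies if the subsystems are only known to be IES in isolation. Duvall and Sontag \cite{duvall} showed that an additive input can destroy contraction in a state-dependent metric. Small inputs are tolerated when the metric is Lipschitz, with a margin that depends on the metric; see, for instance, \cite{boffi} in discrete time.

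The closest work is that of Arkhis and Efimov \cite{arkhis}. They consider two subsystems with exponential Finsler Lyapunov functions whose gradients satisfy certain bounds. Their main result \cite[Theorem 2]{arkhis} gives IES for small gains on a compact, connected, forward invariant set, with respect to the path distance of that set. If the vector field is globally Lipschitz and a further Lyapunov function ensures ultimate boundedness, they also obtain a global weak form of IES (WIES), in which the overshoot depends on the initial states \cite[Theorem 3]{arkhis}. This leaves open when IES holds globally and how large the gains may be.

This paper addresses both questions, for any finite number of subsystems.
\begin{itemize}
\item Theorem \ref{th:main} gives an explicit small-gain condition. It involves only the overshoots and rates of the subsystems, the Lipschitz constants of their Jacobians (uniform in time), and the amplitudes and slopes of the couplings. It yields IES in the Euclidean distance on any forward invariant set for which these constants are finite. The set need not be compact or connected, and it may be the whole space.
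\item Theorem \ref{th:sharp} shows that, for all values of these constants, no condition expressed through them can admit gains more than three times larger.
\item Theorem \ref{th:weak} gives global WIES for couplings of linear growth and subsystems with bounded solutions, under local Lipschitz conditions only. If the couplings and the Jacobians are globally Lipschitz, the overshoot is at most $e^{C\sqrt r}$ for initial states of size $r$. Section \ref{sec:ex} shows that this growth cannot be improved, apart from the value of $C$.
\end{itemize}
The main step is Lemma \ref{lem:key}, which bounds the incremental gain of a forced subsystem in terms of its unforced behavior. It combines Alekseev's formula \cite{alekseev} with a variation-of-constants argument of the kind used in roughness theorems for linear systems \cite{coppel}. The subsequent closing of the loop is standard \cite{drw,gatke,guiver}.

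\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\spr$ is the spectral radius.
\item $B_R$ is the closed ball of radius $R$ centered at the origin, and $s_+=\max(s,0)$.
\item $\mathcal K$ is the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.
\item Inputs are piecewise continuous. Inequalities between vectors or matrices are entrywise.
\end{itemize}

\section{Preliminaries}

We study the interconnection
\begin{equation}\label{net}
\dot x_i=f_i(t,x_i)+\rho_i\,g_i(t,z),\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^{n_i}$, $z=(x_1,\dots,x_N)\in\R^n$, and $\rho_i>0$ are the gains. The maps $f_i$ and their Jacobians $J_i=\partial f_i/\partial x_i$ are continuous. The maps $g_i$ are continuous and locally Lipschitz in $z$. The setting of \cite{arkhis} corresponds to $N=2$, $g_1=g_1(x_2)$ and $g_2=g_2(x_1)$.

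\subsection{Incremental exponential stability}

\begin{definition}
A system is \emph{IES on} a forward invariant set $\D$ if, for some $K\ge1$ and $\lambda>0$, any two solutions starting in $\D$ at any time $t_0$ exist for all $t\ge t_0$ and satisfy
\begin{equation}\label{ies}
|z(t)-\tilde z(t)|\le Ke^{-\lambda(t-t_0)}|z(t_0)-\tilde z(t_0)|.
\end{equation}
If $\D$ is the whole space, we call it \emph{globally IES}, or \emph{$(K,\lambda)$-IES}. Following \cite{arkhis}, it is \emph{globally WIES} if \eqref{ies} holds for all solutions with $K$ replaced by $\gamma(1+|z(t_0)|+|\tilde z(t_0)|)$ for some $\gamma\in\mathcal K$.
\end{definition}

Under \eqref{ies} the flow multiplies the length of every curve in $\D$ by at most $Ke^{-\lambda(t-t_0)}$. Hence, for smooth systems, \eqref{ies} implies IES in the path distance used in \cite{arkhis}.

\subsection{Additive inputs}

Consider a single forced system
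\begin{equation}\label{forced}
\dot x=f(t,x)+u(t),
\end{equation}
with $f$ and $J=\partial f/\partial x$ continuous. Let $\phi(t,s,x)$ be the flow of $\dot x=f(t,x)$, and let $\Phi=\partial\phi/\partial x$. For a set $\mathcal C$ and $A\ge0$, let $\mathcal R_f(\mathcal C,A)$ be the set of points visited by solutions of \eqref{forced} that start in $\mathcal C$, at any time, with $|u|\le A$. The following consequence of Alekseev's formula is classical.

\begin{lemma}\label{lem:alek}
Let $\dot x=f(t,x)$ be $(K,\lambda)$-IES. Then $\|\Phi(t,s,x)\|\le Ke^{-\lambda(t-s)}$ for $t\ge s$. Every solution $p$ of \eqref{forced} exists for all future times and satisfies
\begin{equation}\label{alek}
|p(t)-\phi(t,s,p(s))|\le K\int_s^te^{-\lambda(t-\tau)}|u(\tau)|\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is \eqref{ies} for infinitesimally close initial states. For the second, integrate the identity $\frac{d}{d\tau}\phi(t,\tau,p(\tau))=\Phi(t,\tau,p(\tau))u(\tau)$ over $[s,t]$. The resulting estimate excludes finite escape.
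\end{proof}

\section{Problem statement}

We look for the gains under which \eqref{net} is IES, given only the following information.

\begin{assumption}\label{as:1}
Each isolated subsystem $\dot x_i=f_i(t,x_i)$ is $(K_i,\lambda_i)$-IES.
\end{assumption}

The Lyapunov functions assumed in \cite{arkhis} imply Assumption \ref{as:1}. The next assumption refers to a set $\D\subset\R^n$. We write $\mathcal C_i$ for the convex hull of the projection of $\D$ on $\R^{n_i}$.

\begin{assumption}\label{as:2}
There are $a_i>0$, $b_{ij}\ge0$ and $M_i\ge0$ such that, for all $t$ and all $z,\tilde z\in\D$,
\[
|g_i(t,z)|\le a_i,\qquad |g_i(t,z)-g_i(t,\tilde z)|\le\sum_{j}b_{ij}|x_j-\tilde x_j|,
\]
and $J_i(t,\cdot)$ is $M_i$-Lipschitz on $\mathcal R_{f_i}(\mathcal C_i,\rho_ia_i)$.
\end{assumption}

For $\D=\R^n$ this says that the couplings are bounded and Lipschitz and that the Jacobians are Lipschitz. In Corollary \ref{cor} and Theorem \ref{th:weak} we use a local version instead.

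\begin{assumption}\label{as:3}
On every ball, $J_i(t,\cdot)$ and $g_i(t,\cdot)$ are Lipschitz uniformly in $t$, and $g_i$ is bounded uniformly in $t$.
\end{assumption}

Assumption \ref{as:3} holds for every autonomous or time-periodic system of class $\mathcal C^2$.

For $K\ge1$, $\lambda>0$ and $P\ge0$, define the \emph{rate loss}
\begin{equation}\label{loss}
\ell(K,\lambda,P)=\min\left\{\frac{P}{2\lambda},\ \sqrt{\frac{2P\ln K}{1+\ln K}}\right\},
\end{equation}
and set $\ell_i=\ell(K_i,\lambda_i,K_i^2M_i\rho_ia_i)$. Our small-gain condition is
\begin{equation}\label{SG}
\ell_i<\lambda_i\ \text{ for all } i,\qquad \spr\Gamma<1,\quad\text{where}\quad \Gamma_{ij}=\frac{\rho_iK_ib_{ij}}{\lambda_i-\ell_i}.
\end{equation}
For fixed constants it holds for all sufficiently small gains. For two subsystems with $b_{11}=b_{22}=0$, its second part reads
\[
\rho_1\rho_2K_1K_2b_{12}b_{21}<(\lambda_1-\ell_1)(\lambda_2-\ell_2).
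\]

\section{Main results}

We first show that \eqref{SG} is sufficient, then that it is necessary up to a factor of three. Unbounded couplings are treated last.

\subsection{Sufficiency}

\begin{lemma}\label{lem:key}
Let $\dot x=f(t,x)$ be $(K,\lambda)$-IES, let $\mathcal C$ be convex, and let $J(t,\cdot)$ be $M$-Lipschitz on $\mathcal R_f(\mathcal C,A)$ for all $t$. Put $P=K^2MA$ and $\ell=\ell(K,\lambda,P)$. Any two solutions of \eqref{forced} that start in $\mathcal C$ at time $t_0$, with inputs $|u|,|\tilde u|\le A$, satisfy
\begin{equation}\label{diss}
|x(t)-\tilde x(t)|\le\psi(t-t_0)|x(t_0)-\tilde x(t_0)|+\int_{t_0}^t\psi(t-s)|u(s)-\tilde u(s)|\,ds
\end{equation}
for each of the following functions $\psi$:
\begin{enumerate}
\item[(a)] $\psi(T)=Ke^{\sqrt P\,T}$;
\item[(b)] if $\ell<\lambda$, a continuous, exponentially decaying function that depends only on $K,\lambda,P$ and satisfies $\int_0^\infty\psi=K/(\lambda-\ell)$.
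\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, let $p_\theta$ be the solution with initial state $(1-\theta)x(t_0)+\theta\tilde x(t_0)$ and input $(1-\theta)u+\theta\tilde u$. It starts in $\mathcal C$, and its input is bounded by $A$. Let $\Psi$ be the transition matrix of $\dot{\delta x}=J(t,p_\theta(t))\delta x$. Then
\[
\partial_\theta p_\theta(t)=\Psi(t,t_0)\big(\tilde x(t_0)-x(t_0)\big)+\int_{t_0}^t\Psi(t,s)\big(\tilde u(s)-u(s)\big)ds .
\]
Integrating in $\theta$, we see that it suffices to prove $\|\Psi(t,s)\|\le\psi(t-s)$ for $t\ge s\ge t_0$. Fix $\theta$ and write $p=p_\theta$.

\emph{An integral inequality.} Let $q(\tau)=\phi(\tau,s,p(s))$ for $\tau\ge s$. Both $p$ and $q$ lie in $\mathcal R_f(\mathcal C,A)$, since $q$ arises from $p$ by switching the input off at time $s$. By \eqref{alek},
\[
|p(\tau)-q(\tau)|\le\frac{KA}{\lambda}\big(1-e^{-\lambda(\tau-s)}\big).
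\]
Differentiating $\tau\mapsto\Psi(t,\tau)\Phi(\tau,s,p(s))$ and integrating over $[s,t]$ gives
\[
\Psi(t,s)=\Phi(t,s,p(s))+\int_s^t\Psi(t,\tau)\big[J(\tau,p(\tau))-J(\tau,q(\tau))\big]\Phi(\tau,s,p(s))\,d\tau .
\]
Fix $t$ and put $v(T)=K^{-1}e^{\lambda T}\|\Psi(t,t-T)\|$ for $0\le T\le t-t_0$. The last two displays and Lemma \ref{lem:alek} give
\[
v(T)\le1+\frac P\lambda\int_0^T\big(1-e^{-\lambda(T-\tau)}\big)v(\tau)\,d\tau .
\]
The corresponding equation is solved by the function $\chi$ defined by
\[
\chi''+\lambda\chi'=P\chi,\qquad\chi(0)=1,\quad\chi'(0)=0 .
\]
Gronwall's lemma applied to $(v-\chi)_+$ shows that $v\le\chi$. Thus
\begin{equation}\label{chi}
\|\Psi(t,s)\|\le Ke^{-\lambda(t-s)}\chi(t-s),\qquad t\ge s\ge t_0 .
\end{equation}
If $P=0$, then $\chi=1$ and both claims follow, so let $P>0$. The function $y=\chi'/\chi$ solves
\[
y'=Y(y):=P-\lambda y-y^2,\qquad y(0)=0 .
\]
It therefore increases strictly to the positive root $y_*$ of $Y$. Hence $\chi(T)\le e^{y_*T}$, and $y_*\le\sqrt P$ gives (a).

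\emph{Proof of (b) when $\ell=P/(2\lambda)$.} Here $P<2\lambda^2$, so $y_*<\lambda$. Take $\psi(T)=Ke^{-\lambda T}\chi(T)$. The Laplace transform of $\chi$ is $(s+\lambda)/(s^2+\lambda s-P)$. Evaluating it at $s=\lambda$ gives
\[
\int_0^\infty\psi=\frac{2K\lambda}{2\lambda^2-P}=\frac K{\lambda-\ell}.
\]

\emph{Proof of (b) when $\ell^2=2P\ln K/(1+\ln K)$.} Take $\psi(T)=Ke^{-(\lambda-\ell)T}$. If $K=1$, differentiating $\|\Phi(t,s,x)\|\le e^{-\lambda(t-s)}$ at $t=s$ shows that $J+J^\top+2\lambda I$ is negative semidefinite everywhere, and the claim follows. If $y_*\le\ell$, the claim follows from \eqref{chi}.

In the remaining case there is $T_0>0$ with $y(T_0)=\ell$. Then $\chi(T)\le e^{\ell T}$ on $[0,T_0]$, and $Y>0$ on $[0,\ell]$. By the Cauchy--Schwarz inequality and $\ell<\lambda$,
\[
\ell T_0-\ln\chi(T_0)=\int_0^\ell\frac{\ell-y}{Y(y)}\,dy
\ge\frac{(\ell^2/2)^2}{\int_0^\ell(\ell-y)Y(y)\,dy}
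=\frac{\ell^4/4}{P\ell^2/2-\lambda\ell^3/6-\ell^4/12}
\ge\frac{\ell^2}{2P-\ell^2}=\ln K .
\]
So \eqref{chi} bounds $\|\Psi\|$ by $e^{-(\lambda-\ell)T_0}$ over any interval of length $T_0$, and by $Ke^{-(\lambda-\ell)T}$ over any interval of length $T<T_0$. Split $[s,t]$ into intervals of length $T_0$ and one shorter interval, and multiply these bounds.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold for a set $\D\subset\R^n$, and let the gains satisfy \eqref{SG}. Then there are $C,\sigma>0$, depending only on the gains and the constants in these assumptions, such that any two solutions of \eqref{net} that remain in $\D$ on $[t_0,t]$ satisfy
\[
|z(t)-\tilde z(t)|\le Ce^{-\sigma(t-t_0)}|z(t_0)-\tilde z(t_0)| .
\]
In particular, \eqref{net} is IES on $\D$ if $\D$ is forward invariant, and it is globally IES if $\D=\R^n$.
\end{theorem}

\begin{proof}
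While the solutions are in $\D$, subsystem $i$ receives inputs bounded by $\rho_ia_i$. By Lemma \ref{lem:alek}, this also gives forward completeness when $\D=\R^n$. Let $\Delta_i=|x_i-\tilde x_i|$. Lemma \ref{lem:key}(b) provides functions $\psi_i$ such that, for $\tau\in[t_0,t]$,
\[
\Delta_i(\tau)\le\psi_i(\tau-t_0)\Delta_i(t_0)+\rho_i\sum_jb_{ij}\int_{t_0}^\tau\psi_i(\tau-s)\Delta_j(s)\,ds .
\]
The matrix $\Gamma^\sigma$ with entries $\rho_ib_{ij}\int_0^\infty e^{\sigma T}\psi_i(T)\,dT$ tends to $\Gamma$ as $\sigma\to0$. Fix $\sigma>0$ so small that $\spr\Gamma^\sigma<1$ and $c=\max_i\sup_Te^{\sigma T}\psi_i(T)$ is finite.

Put $E_i=\max_{\tau\in[t_0,t]}e^{\sigma(\tau-t_0)}\Delta_i(\tau)$. Then $E\le c\Delta(t_0)+\Gamma^\sigma E$. The matrix $(I-\Gamma^\sigma)^{-1}$ is nonnegative, so $E\le c(I-\Gamma^\sigma)^{-1}\Delta(t_0)$. The claim follows with $C=c\|(I-\Gamma^\sigma)^{-1}\|$.
\end{proof}

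\begin{corollary}\label{cor}
Under Assumptions \ref{as:1} and \ref{as:3}, for each $R>0$ there is $\rho^*>0$ with the following property. For all gains $\rho_i\le\rho^*$, the system \eqref{net} is IES on every forward invariant subset of $B_R$.
\end{corollary}

\begin{proof}
Take $a_i$ and $b_{ij}$ valid on $B_R$, and let $\rho_i\le1$. Let $\D\subset B_R$ be nonempty and forward invariant. From every initial time, subsystem $i$ then has a solution that stays in $B_R$ under an input bounded by $a_i$. Comparing with this solution by \eqref{ies} and \eqref{alek}, we find that $\mathcal R_{f_i}(\mathcal C_i,\rho_ia_i)$ lies in the ball of radius $(1+2K_i)R+2K_ia_i/\lambda_i$. Take $M_i$ valid on that ball. These constants depend neither on $\D$ nor on the gains, so \eqref{SG} holds for all small gains.
\end{proof}

\subsection{Optimality}

The next lemma constructs the subsystems for the counterexamples. Their linear part amplifies inputs in one direction. Their nonlinearity is concentrated in a strip that unforced solutions cross quickly, but in which a constant input can hold the state.

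\begin{lemma}\label{lem:block}
Let $K\ge1$, $\lambda,A>0$ and $M\ge0$. Put $P=K^2MA$ and $\ell=\ell(K,\lambda,P)$, and let $0\le d\le1.001\min\{\ell,\lambda\}$. Define
\[
L=\min\{\ln K,\tfrac13\},\quad\kappa=Ke^{-L},\quad\beta=\sqrt{\kappa^2-1},\quad m=\kappa M,\quad U=2.99\,\kappa A,
\]
\[
\ee=\begin{pmatrix}1\\0\end{pmatrix},\quad\nn=\frac1\kappa\begin{pmatrix}1\\\beta\end{pmatrix},\quad
\Lambda=\begin{pmatrix}-\lambda&\beta(\nu-\lambda)\\0&-\nu\end{pmatrix},\quad
H(w)=-U+\int_0^w(d-m|s|)_+\,ds .
\]
For all sufficiently large $\nu>\lambda$, the planar system
\[
\dot x=F(x):=\Lambda x+\kappa^{-1}H(\ee^\top x)\,\nn
\]
is $(K,\lambda)$-IES, and its Jacobian is $M$-Lipschitz.
\end{lemma}

\begin{proof}
The vectors $\ee$ and $\nn$ have unit length and $H'$ is $m$-Lipschitz, so the Jacobian is $M$-Lipschitz. The matrix $\Pi=\kappa\,\ee\nn^\top$ is a projection of norm $\kappa$, and $\Lambda=-\lambda\Pi-\nu(I-\Pi)$. Hence $e^{\lambda t}e^{\Lambda t}$ is a convex combination of $\Pi$ and $I$, and $\|e^{\Lambda t}\|\le\kappa e^{-\lambda t}$ for $t\ge0$.

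Write $x=(w,v)$. Variation of constants and Gronwall's lemma give, for the displacement dynamics,
\[
|\delta x(t)|\le\kappa e^{-\lambda t}\exp\Big(\int_0^tH'(w(s))\,ds\Big)|\delta x(0)| .
\]
Since $\kappa e^L=K$, it suffices to prove that every solution satisfies
\begin{equation}\label{occ}
\int_0^\infty H'(w(t))\,dt\le L .
\end{equation}
This is trivial if $d=0$. Let $d>0$, so that $M>0$ and $L>0$. The support of $H'$ is $\mathcal I=[-d/m,d/m]$. Put $h(w)=-\lambda w+H(w)$.

\emph{One passage through $\mathcal I$.} We have
\begin{equation}\label{dbounds}
mU=2.99\,Pe^{-2L},\qquad\lambda d\le1.001\,\frac P2,\qquad d^2\le1.001^2\,\frac{2PL}{1+L}.
\end{equation}
The last inequality follows from \eqref{loss} if $L=\ln K$. If $L=1/3$, it follows from $\min\{\ell,\lambda\}^2\le\lambda\ell\le P/2$.

On $\mathcal I$ we have $h=-U-k$, where $k(w)=(\lambda-d)w+mw|w|/2$ is odd and satisfies $|k(w)|\le\lambda|w|$. By \eqref{dbounds},
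\[
\frac{\lambda d}{mU}\le\frac{1.001\,e^{2/3}}{5.98}<\frac13 .
\]
Thus $|k(w)|\le U\xi/3$, where $\xi=m|w|/d\in[0,1]$. In particular, $h<0$ on $\mathcal I$. Pairing $w$ with $-w$ and using $(1-\xi^2/9)^{-1}\le1+\xi^2/8$, we get
\[
S:=\int_{\mathcal I}\frac{H'}{|h|}\,dw=\int_0^{d/m}\frac{2U(d-mw)}{U^2-k(w)^2}\,dw
\le\frac{d^2}{mU}\int_0^12(1-\xi)\Big(1+\frac{\xi^2}8\Big)d\xi=\frac{49}{48}\,\frac{d^2}{mU}.
\]
The function $e^{2L}/(1+L)$ is increasing, and its value at $1/3$ is less than $1.461$. By \eqref{dbounds},
\begin{equation}\label{S}
S\le\frac{49}{48}\cdot\frac{1.001^2\cdot2\cdot1.461}{2.99}\,L<L .
\end{equation}

\emph{The fast variable.} Put $\mu=1-\kappa^{-2}\ge0$ and $\eta=\beta(\nu-\lambda)v-\mu H(w)$. Direct differentiation gives
\[
\dot w=h(w)+\eta,\qquad\dot\eta=-\big(\nu+\mu H'(w)\big)\eta-\mu\big(\lambda H(w)+H'(w)h(w)\big).
\]
Since $H$ is bounded and $H'$ has compact support, the last term is bounded by a constant $C_0$ independent of $\nu$.

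Fix $0<\varepsilon<\min_{\mathcal I}|h|$ and $R>\max_{\mathcal I}|h|$, and let $\nu\ge2C_0/\varepsilon$. Whenever $|\eta|\ge\varepsilon$ we have $\frac d{dt}|\eta|\le-\nu|\eta|/2$. The time axis therefore splits into at most three consecutive intervals, on which $|\eta|>R$, then $\varepsilon<|\eta|\le R$, and finally $|\eta|\le\varepsilon$.

The second interval has length at most $(2/\nu)\ln(R/\varepsilon)$. On each of the other two, $\dot w$ has a fixed sign whenever $w\in\mathcal I$. So during each of them $w$ passes through $\mathcal I$ at most once, and does so monotonically. Changing variables from $t$ to $w$ on these passages gives
\[
\int_0^\infty H'(w(t))\,dt\le\frac{d^2/m}{R-\max_{\mathcal I}|h|}+\frac{2d}\nu\ln\frac R\varepsilon+\int_{\mathcal I}\frac{H'}{|h|-\varepsilon}\,dw .
\]
This bound does not depend on the initial state. By \eqref{S}, it is less than $L$ if we take $\varepsilon$ small and $R$ large, and then $\nu$ large. This proves \eqref{occ}.
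\end{proof}

\begin{theorem}\label{th:sharp}
Let $N\ge1$, $K_i\ge1$, $\lambda_i,a_i,\rho_i>0$ and $M_i,b_{ij}\ge0$ be any numbers for which \eqref{SG} fails. Then there are autonomous planar subsystems and autonomous couplings with the following properties.
\begin{enumerate}
\item They satisfy Assumptions \ref{as:1} and \ref{as:2} with these constants and $\D=\R^{2N}$.
\item The interconnection with gains $3\rho_i$ has an unstable equilibrium in the interior of a compact, convex, forward invariant set.
\end{enumerate}
In particular, this interconnection is not IES on that set, and it is not globally WIES.
\end{theorem}

\begin{proof}
Let $f_i$ be the field $F$ of Lemma \ref{lem:block} for $K_i,\lambda_i,M_i$ and $A=\rho_ia_i$. The numbers $d_i$ are chosen below, and $\nu$ is large. Put $\theta=2.99/3$. We will choose couplings with $g_i(0)=\theta a_i\nn_i$. Since $f_i(0)=-2.99\,\rho_ia_i\nn_i$, the origin is then an equilibrium for the gains $3\rho_i$.

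The vector field of the interconnection is the sum of a Hurwitz linear field and a bounded field. Large sublevel sets of a quadratic Lyapunov function of the linear part are therefore forward invariant. It remains to make the linearization at the origin have a positive eigenvalue.

We have $J_i(0)=\Lambda_i+(d_i/\kappa_i)\nn_i\ee^\top$. For $s\ge0$,
\[
G_i^0(s):=\ee^\top(sI-\Lambda_i)^{-1}\nn_i=\frac{\kappa_i}{s+\lambda_i}-\frac{\kappa_i-\kappa_i^{-1}}{s+\nu}\in\Big(0,\frac{\kappa_i}{\lambda_i}\Big],
\]
and $G_i^0(0)\to\kappa_i/\lambda_i$ as $\nu\to\infty$.

\emph{Case 1: $\ell_k\ge\lambda_k$ for some $k$.} Take $d_k=1.001\lambda_k$, $d_i=0$ for $i\ne k$, and the constant couplings $g_i=\theta a_i\nn_i$. For large $\nu$,
\[
\det J_k(0)=\lambda_k\nu\big(1-d_kG_k^0(0)/\kappa_k\big)<0 ,
\]
so $J_k(0)$ has a positive eigenvalue.

\emph{Case 2: $\ell_i<\lambda_i$ for all $i$, and $\spr\Gamma\ge1$.} Take $d_i=\ell_i$ and
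\[
g_i(z)=a_i\Big[\theta+(1-\theta)\tanh\frac{\sum_jb_{ij}\,\ee^\top x_j}{(1-\theta)a_i}\Big]\nn_i .
\]
These couplings satisfy Assumption \ref{as:2}, and $\partial g_i/\partial x_j(0)=b_{ij}\nn_i\ee^\top$. For $s\ge0$ we have $\ell_iG_i^0(s)/\kappa_i<1$. Hence $sI-J_i(0)$ is invertible, and
\[
G_i(s):=\ee^\top(sI-J_i(0))^{-1}\nn_i=\frac{G_i^0(s)}{1-\ell_iG_i^0(s)/\kappa_i}>0 .
\]
As $\nu\to\infty$, $G_i(0)\to\kappa_i/(\lambda_i-\ell_i)$, and $\kappa_i\ge e^{-1/3}K_i>\frac23K_i$. So for large $\nu$ the nonnegative matrix $Q(s)$ with entries $3\rho_iG_i(s)b_{ij}$ satisfies $Q(0)\ge2\Gamma$. Thus $\spr Q(0)\ge2$.

Since $Q(s)$ is continuous and tends to $0$ as $s\to\infty$, there is $s>0$ with $\spr Q(s)=1$. By the Perron--Frobenius theorem, $Q(s)y=y$ for some $y\ne0$. Put
\[
\delta x_i=3\rho_i\Big(\sum_jb_{ij}y_j\Big)(sI-J_i(0))^{-1}\nn_i .
\]
Then $\ee^\top\delta x_i=y_i$, and hence
\[
J_i(0)\,\delta x_i+3\rho_i\sum_jb_{ij}\nn_i\ee^\top\delta x_j=s\,\delta x_i .
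\]
So $s$ is a positive eigenvalue of the linearization.
\end{proof}

\begin{remark}
Fix the constants, and let $\mathcal G$ be the set of gain vectors satisfying \eqref{SG}. Let $\mathcal G^*$ be the set of gain vectors for which every network satisfying Assumptions \ref{as:1} and \ref{as:2} on the whole space is globally IES. Theorems \ref{th:main} and \ref{th:sharp} state that
\[
\mathcal G\subset\mathcal G^*\subset3\,\mathcal G .
\]
This is a worst-case statement, and a particular network may tolerate larger gains. For $K_i>1$ and $M_i>0$, the first part of \eqref{SG} is the amplitude restriction
\[
\rho_ia_i<\frac{\lambda_i^2}{K_i^2M_i}\max\Big\{2,\ \frac{1+\ln K_i}{2\ln K_i}\Big\}.
\]
It is needed, up to the factor three, even if there is no feedback loop. It disappears as $K_i\to1$ or $M_i\to0$, and \eqref{SG} then reduces to the classical condition on the slopes.
\end{remark}

\subsection{Unbounded couplings}

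\begin{theorem}\label{th:weak}
Let Assumptions \ref{as:1} and \ref{as:3} hold. Suppose that $g=(g_1,\dots,g_N)$ satisfies $|g(t,z)|\le c(1+|z|)$ for some $c>0$. Suppose also that the flows $\phi_i$ of the isolated subsystems satisfy $\sup_{t\ge s}|\phi_i(t,s,0)|<\infty$, where the supremum is over both times. Then \eqref{net} is globally WIES for all sufficiently small gains.

If, in addition, all $J_i(t,\cdot)$ and $g_i(t,\cdot)$ are globally Lipschitz uniformly in $t$, one can take $\gamma(r)=e^{C\sqrt r}$ for $r\ge1$, with some $C>0$.
\end{theorem}

\begin{proof}
The stacked field $f=(f_1,\dots,f_N)$ is $(K,\lambda)$-IES with $K=\max K_i$ and $\lambda=\min\lambda_i$. Its flow satisfies $|\phi(t,s,0)|\le R_0$ for some $R_0$. Let $\rho_i\le\min\{1,\lambda/(2Kc)\}$ for all $i$. By Lemma \ref{lem:alek}, the function $w=1+|z|$ satisfies
\[
w(t)\le1+R_0+Ke^{-\lambda(t-t_0)}|z(t_0)|+\frac\lambda2\int_{t_0}^te^{-\lambda(t-s)}w(s)\,ds .
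\]
The function $2(1+R_0)+Ke^{-\lambda(t-t_0)/2}|z(t_0)|$ satisfies the reverse inequality. By comparison, solutions exist for all future times and
\begin{equation}\label{ub}
|z(t)|\le1+2R_0+Ke^{-\lambda(t-t_0)/2}|z(t_0)| .
\end{equation}
Lemma \ref{lem:alek} also gives
\begin{equation}\label{reach}
\mathcal R_f(B_R,A)\subset B_{R_0+KR+KA/\lambda},
\end{equation}
and the same inclusion holds for each $f_i$. Thus Assumption \ref{as:2} holds for $\D=B_{2+2R_0}$ with constants independent of the gains. For small gains, Theorem \ref{th:main} applies to this set and gives constants $C_1\ge1$ and $\sigma>0$.

Take two solutions, and put
\[
\Delta=|z-\tilde z|,\qquad r=1+|z(t_0)|+|\tilde z(t_0)|,\qquad k=\Big\lceil\frac2\lambda\ln(Kr)\Big\rceil .
\]
By \eqref{ub}, both solutions stay in $\D$ after time $t_0+k$. For $0\le j<k$, on the interval $[t_0+j,t_0+j+1]$ they lie in the ball of radius $r_j=1+2R_0+Kre^{-\lambda j/2}$. On this interval the coupling terms are bounded by $A_j=c(1+r_j)$.

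Let $b$ and $M$ be Lipschitz constants of $g$ and $\partial f/\partial z$ on the ball of radius $R_0+Kr_0+KA_0/\lambda$, and put $P_j=K^2MA_j$. By \eqref{reach}, Lemma \ref{lem:key}(a) applies to $f$ on each of these intervals. Together with Gronwall's lemma it gives
\[
\Delta(t)\le Ke^{\sqrt{P_j}+Kb}\,\Delta(t_0+j),\qquad t\in[t_0+j,t_0+j+1].
\]
Multiplying these bounds, and using Theorem \ref{th:main} after time $t_0+k$, we obtain for all $t\ge t_0$
\[
\Delta(t)\le C_1\exp\Big(k(\sigma+\ln K+Kb)+\sum_{j<k}\sqrt{P_j}\Big)e^{-\sigma(t-t_0)}\Delta(t_0).
\]
The prefactor is bounded when $r$ is bounded. It is therefore dominated on $[1,\infty)$ by a function of class $\mathcal K$, which proves WIES.

Under the additional hypothesis, $b$ and $M$ can be chosen independent of $r$. Summing a geometric series gives $\sum_{j<k}\sqrt{P_j}=O(k+\sqrt r)$, and $k=O(1+\ln r)$. The prefactor is then at most $e^{C\sqrt r}$.
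\end{proof}

\begin{remark}
The hypothesis on $\phi_i$ holds whenever $f_i(t,0)$ is bounded, and in particular for autonomous subsystems. To see this, apply \eqref{alek} to $p\equiv0$ and $u=-f_i(t,0)$. By \eqref{alek}, it also holds when the solutions of \eqref{net} are uniformly bounded, as they are in \cite[Theorem 3]{arkhis}.
\end{remark}

\begin{remark}
For time-varying subsystems, \cite{arkhis} does not require the Jacobians to be Lipschitz uniformly in $t$. It assumes instead functions $V$ with
\[
\underline c|\delta x|^2\le V(x,\delta x)\le\bar c|\delta x|^2,\qquad\dot V\le-\alpha|\delta x|^2,
\]
and with $|\partial V/\partial x|\le\eta|\delta x|^2$ on each ball, where $\eta$ depends on the ball. Our proofs cover this case too. Along a solution of \eqref{forced} that stays in such a ball, with $|u|\le A$, one has $\dot V\le-(\alpha-\eta A)|\delta x|^2$. Put $K=\sqrt{\bar c/\underline c}$ and $\lambda=\alpha/(2\bar c)$. Then \eqref{diss} holds with $\psi(T)=Ke^{\eta AT/(2\underline c)}$. It also holds with $\psi(T)=Ke^{-(\lambda-\ell)T}$ if $\ell:=\eta A/(2\bar c)<\lambda$. The Lipschitz condition on the Jacobians is used in Corollary \ref{cor} and in the first assertion of Theorem \ref{th:weak} only to obtain such estimates. Both results therefore remain true under the hypotheses of \cite{arkhis}, and they contain Theorems 2 and 3 of that paper.
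\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The overshoot $e^{C\sqrt r}$ is attained}

Consider the cascade
\begin{equation}\label{casc}
\dot x=f(x)+\rho y,\qquad\dot y=-y,\qquad\text{where}\quad f(x)=-x\big(2+\sin\vartheta(x)\big),\quad\vartheta(x)=(1+x^2)^{1/4}.
\end{equation}
The field $f$ is a variant of the field $-x+\frac x2\sin x^2$ of \cite{duvall}, with the oscillation slowed down so that $f''$ is bounded. Indeed,
\[
f'(x)=-2-\sin\vartheta-\tfrac12(\vartheta-\vartheta^{-3})\cos\vartheta,\qquad|\vartheta'|\le\frac1{2\vartheta}.
\]
The flow of $f$ satisfies $|\phi(t,0,x)|\le e^{-t}|x|$, and $\Phi(t,0,x)=f(\phi(t,0,x))/f(x)$ for $x\ne0$. Hence $\dot x=f(x)$ is $(3,1)$-IES, and all hypotheses of Theorem \ref{th:weak} hold.

We claim that for every $\rho>0$, any function $\gamma$ in a WIES estimate for \eqref{casc} satisfies $\gamma(r)\ge e^{c\sqrt r}$ for some $c>0$ and all large $r$.

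For large $k$, let $[\alpha_k,\beta_k]$ be the interval of positive $x$ on which $|\vartheta(x)-(2k+1)\pi|\le\pi/6$. Then
\[
f(\alpha_k)=-2.5\,\alpha_k,\qquad f(\beta_k)=-1.5\,\beta_k,\qquad\beta_k/\alpha_k\to1,\qquad\alpha_{k+1}/\alpha_k\to1 .
\]
On this interval,
\[
f'\ge-\tfrac52+\tfrac{\sqrt3}4(\vartheta-1)\ge\tfrac13\sqrt{\alpha_k}.
\]
Take $y(0)=2.4\,\alpha_k/\rho$ and $T=\ln1.5$. For $t\in[0,T]$ we have $\rho y(t)\in[1.6\,\alpha_k,2.4\,\alpha_k]$. For large $k$ this gives $\dot x<0$ at $x=\alpha_k$ and $\dot x>0$ at $x=\beta_k$. Solving backward from an interior point at time $T$ therefore yields a solution that stays in $[\alpha_k,\beta_k]$ on $[0,T]$. Along it,
\[
\frac{\partial x(T)}{\partial x(0)}\ge e^{T\sqrt{\alpha_k}/3},\qquad1+2|(x(0),y(0))|\le C_\rho\alpha_k ,
\]
with $C_\rho$ independent of $k$. Applying the WIES estimate to neighboring solutions and passing to the limit gives $\gamma(C_\rho\alpha_k)\ge e^{T\sqrt{\alpha_k}/3}$. The claim follows because $\gamma$ is increasing and $\alpha_{k+1}/\alpha_k\to1$.

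In particular, \eqref{casc} is not globally IES for any $\rho>0$. The boundedness of the couplings cannot be dropped from the global part of Theorem \ref{th:main}.

\subsection{The FitzHugh--Nagumo model}

The example studied in \cite{arkhis} is
\[
\dot x=x-\frac{x^3}3+c-\rho_1y,\qquad\varepsilon\dot y=-by+\rho_2x,\qquad b,\varepsilon>0 .
\]
It is not globally Lipschitz, so \cite[Theorem 3]{arkhis} does not apply to it. Let $c>2/3$. On $[-2,2]$ the isolated field $f(x)=x-x^3/3+c$ is at least $c-2/3$, so its solutions cross this interval at most once. Outside the interval, $f'+3=4-x^2$ is negative. Along any solution, therefore,
\[
\int_0^t\big(f'(x(s))+3\big)ds\le\frac1{c-2/3}\int_{-2}^2(4-x^2)\,dx=\frac{32}{3c-2}.
\]
The first subsystem is thus $(e^{32/(3c-2)},3)$-IES, and the second is $(1,b/\varepsilon)$-IES. By Theorem \ref{th:weak}, the model is globally WIES for all sufficiently small $\rho_1$ and $\rho_2$.

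\section{Conclusion}

For IES subsystems with Lipschitz Jacobians and bounded Lipschitz couplings, the explicit condition \eqref{SG} guarantees global IES. It determines the worst-case region of admissible gains up to a factor of three, for every network size and all values of the constants. For unbounded Lipschitz couplings and subsystems with bounded solutions, global IES can fail at every positive gain. Small gains still give exponential convergence, and the worst-case overshoot is exponential in the square root of the size of the initial state. We have not determined the exact boundary of the worst-case gain region, which lies between $\mathcal G$ and $3\mathcal G$.

\end{document}
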